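# A short proof that totally dual integral linear complementarity problems have integral basic solutions

Claude

*Autonomous unpublished manuscript*

## Abstract

Sumita, Kakimura and Makino proved that if a linear complementarity problem with integral data is totally dual integral, then all of its basic solutions are integral. We give a short, self-contained proof of this theorem. It consists of the weak duality identity and one rounding step: the fractional part of a row of the inverse basis matrix solves the dual problem for an explicit integral orientation. No polyhedral theory and no solvability criterion for linear Diophantine equations is needed. We also reprove their consequence that, under the same assumptions and for a column sufficient or rank-symmetric matrix, the problem has an integral solution whenever it has a solution.

## 1 Introduction

For $M\in\mathbb{R}^{n\times n}$ and $q\in\mathbb{R}^n$, the *linear complementarity problem* LCP$(M,q)$ asks for a vector $z$ with

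$$z\ge 0,\qquad Mz+q\ge 0,\qquad z^\top(Mz+q)=0. \tag{1}$$

This paper concerns the integrality of its solutions. Chandrasekaran, Kabadi and Sridhar [1] and Cunningham and Geelen [3] determined the integral matrices $M$ for which all basic solutions are integral for every integral $q$. They are the matrices whose principal minors lie in $\{0,\pm1\}$. To treat a single vector $q$, Sumita, Kakimura and Makino [10] defined total dual integrality of the LCP, modelled on the notion of Edmonds and Giles [5] for linear systems. Dubey and Neogy [4] later used total dual integrality in studying the LCP with a hidden K-matrix.

The main theorem of [10, Theorem 4.2] states that, for integral $M$ and $q$, total dual integrality forces every basic solution to be integral. The proof in [10] is the only one we know of. It translates the problem into a pair of linear programs and introduces dual integrality of a linear system relative to a cone. It then extends the Edmonds–Giles theorem to this notion, using minimal faces, supporting hyperplanes and two applications of Kronecker's criterion for integral solvability of linear equations.

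In this paper, we prove the theorem directly from the definitions. A coordinate of a basic solution equals $-q^\top u$, where $u$ is a row of the inverse basis matrix. We observe that the fractional part $y$ of $u$ solves the dual problem for the integral orientation $\lceil M^\top y\rceil$. Total dual integrality then makes $q^\top y$ an integer, and hence $q^\top u$ is one too.

The ingredients are classical, and our contribution is the direct route. The fractional part of a row of the inverse basis matrix is the vector behind Gomory's fractional cut [6]; see He and Lee [7] for a dual form close to ours. Shifting a multiplier by an integral vector to make it nonnegative is also a step in the usual proof of the Edmonds–Giles theorem [9, Chapter 22] and in [10, Proposition 4.5]. The closest elementary argument is the textbook proof [2, Chapter 6] of Hoffman's theorem [8] that integral optimal values force integral vertices. That proof takes an objective in the interior of the normal cone, scales it until adding a unit vector preserves optimality, and subtracts two optimal values. It could be adapted to the LCP as well. The rounding used here needs no interior point, scaling or perturbation, and it invokes the hypothesis once per coordinate.

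Section 2 collects the definitions. Section 3 proves the main theorem. Section 4 derives the consequence for column sufficient and rank-symmetric matrices.

## 2 Preliminaries

Write $[n]=\{1,\dots,n\}$, and $\overline B=[n]\setminus B$ for $B\subseteq[n]$. Subscripts select subvectors and submatrices, with a dot standing for all rows or all columns. The empty matrix counts as nonsingular. The operations $\lfloor\cdot\rfloor$ and $\lceil\cdot\rceil$ act on vectors componentwise.

A solution $z$ of LCP$(M,q)$ is *basic with respect to* $B$ if $M_{BB}$ is nonsingular and

$$z_B=-M_{BB}^{-1}q_B,\qquad z_{\overline B}=0. \tag{2}$$

In this case $(Mz+q)_B=0$.

The remaining definitions are those of [10]. Given a further vector $r\in\mathbb{R}^n$, the *orientation*, we call $(z,y)$ a *solution pair* of LCP$(M,q,r)$ if, for some $B\subseteq[n]$,

$$z\ge0,\qquad Mz+q\ge0, \tag{3}$$

$$y\ge0,\qquad r-M^\top y\ge0, \tag{4}$$

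$$z_{\overline B}=y_{\overline B}=0,\qquad (Mz+q)_B=(r-M^\top y)_B=0. \tag{5}$$

The vectors $z$ occurring in solution pairs are the solutions of LCP$(M,q,r)$. Such a solution is *basic* if it has the form (2). The vectors $y$ occurring in solution pairs are the solutions of the *dual problem* LCP$(-M^\top,r,q)$.

**Definition 2.1** ([10]). *For rational $M$ and $q$, LCP$(M,q)$ is* totally dual integral *if, for every integral $r$ such that LCP$(M,q,r)$ has a solution pair, it has a solution pair $(z',y')$ with $y'$ integral.*

The definition does not require $z'$ to be integral, and it does not prescribe the set $B$ for $(z',y')$.

## 3 Integrality of basic solutions

We now state the main theorem.

**Theorem 3.1** ([10, Theorem 4.2 and Corollary 4.3]). *Suppose that $M$ and $q$ are integral and that LCP$(M,q)$ is totally dual integral. Then every basic solution of LCP$(M,q)$ is integral. In particular, so is every basic solution of LCP$(M,q,r)$, for every $r$.*

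The second assertion follows from the first, because a basic solution of LCP$(M,q,r)$ is a basic solution of LCP$(M,q)$. For the first we need only the following form of weak duality.

**Lemma 3.2.** *If $(z,y)$ and $(z',y')$ are solution pairs of LCP$(M,q,r)$, then $q^\top y=q^\top y'$.*

*Proof.* For every vector $v$,

$$q^\top v+r^\top z=v^\top(Mz+q)+z^\top(r-M^\top v).$$

The right-hand side is zero for $v=y$ by (5), and it is nonnegative for $v=y'$ by (3) and (4). Hence $q^\top y\le q^\top y'$. Exchanging the two pairs gives the reverse inequality. □

*Proof of Theorem 3.1.* Let $z$ be a basic solution with respect to $B$. Since $z_{\overline B}=0$, it suffices to consider $z_j$ for $j\in B$. Let $u\in\mathbb{R}^n$ be row $j$ of $M_{BB}^{-1}$, written as a column and extended by zeros outside $B$. Then $z_j=-q^\top u$, and $(M^\top u)_B=M_{BB}^\top u_B$ is a unit vector. Put

$$y=u-\lfloor u\rfloor,\qquad r=\lceil M^\top y\rceil. \tag{6}$$

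By construction, $y\ge0$, $y_{\overline B}=0$ and $r-M^\top y\ge0$. The vector $(M^\top y)_B=(M^\top u)_B-(M^\top\lfloor u\rfloor)_B$ is integral, so $(r-M^\top y)_B=0$. Thus $(z,y)$ is a solution pair of LCP$(M,q,r)$.

Since $r$ is integral, total dual integrality gives a solution pair $(z',y')$ with $y'$ integral. By Lemma 3.2,

$$z_j=-q^\top\bigl(y+\lfloor u\rfloor\bigr)=-q^\top\bigl(y'+\lfloor u\rfloor\bigr)\in\mathbb{Z}. \qquad\square$$

The following remarks are not needed for the proof.

**Remark 3.3.** The orientation $r$ in (6) depends only on $M$, $B$ and $j$, and it satisfies $|r_i|\le\sum_{k\in B}|M_{ki}|$ because $y\in[0,1)^n$ and $y_{\overline B}=0$. So, for integral $M$ and $q$, each nonintegral coordinate of a basic solution yields a small, explicit orientation at which Definition 2.1 fails.

**Remark 3.4.** Theorem 3.1 remains true for rational $M$, provided that $q$ is integral. Choose a positive integer $d$ with $dM$ integral, and replace $\lfloor u\rfloor$ by $w=d\lfloor u/d\rfloor$ throughout the proof. The proof uses only that $w\le u$, that $w_{\overline B}=0$, and that $w$ and $M^\top w$ are integral.

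**Remark 3.5.** Theorem 3.1 cannot be obtained by applying the Edmonds–Giles theorem to the system (3). Take

$$M=\begin{bmatrix}1&0\\2&1\end{bmatrix},\qquad q=\begin{bmatrix}0\\-1\end{bmatrix}.$$

All principal minors of $M$ equal one. For integral $r$, condition (5) therefore makes $y$ integral in every solution pair, so LCP$(M,q)$ is totally dual integral. However, the polyhedron defined by (3) has the nonintegral vertex $(1/2,0)^\top$.

## 4 Sufficient and rank-symmetric matrices

A square matrix $A$ is *column sufficient* if there is no vector $v$ for which the products $v_i(Av)_i$ are all nonpositive and not all zero. Every sufficient matrix is column sufficient by definition. The matrix $A$ is *rank-symmetric* if $\operatorname{rank}A_{JK}=\operatorname{rank}A_{KJ}$ for all index sets $J$ and $K$. Both properties pass to principal submatrices; for the first, extend $v$ by zeros.

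The solution set of LCP$(M,q)$ is the union of the polyhedra

$$P_B(M,q)=\{z\mid z\ge0,\ Mz+q\ge0,\ z_{\overline B}=0,\ (Mz+q)_B=0\},\qquad B\subseteq[n].$$

**Theorem 4.1** ([10, Theorems 5.4 and 5.10]). *Suppose that $M$ and $q$ are integral, that $M$ is column sufficient or rank-symmetric, and that LCP$(M,q)$ is totally dual integral. Then every nonempty $P_B(M,q)$ contains an integral vector. In particular, LCP$(M,q)$ has an integral solution if it has a solution.*

We follow the reduction to basic solutions in [10, Lemma 5.3]; see also [1, 3]. It rests on the next lemma, which [10] quotes from Väliaho [11] in the column sufficient case and proves by induction with Schur complements in the rank-symmetric case. We give direct proofs of both cases. The one for rank-symmetric matrices is the familiar argument for symmetric matrices.

**Lemma 4.2.** *Let $A$ be column sufficient or rank-symmetric, and let the columns indexed by $R$ form a basis of the column space of $A$. Then $A_{RR}$ is nonsingular.*

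*Proof.* Suppose first that $A$ is rank-symmetric. Write $A=A_{\cdot R}X$. Then $A_{R\cdot}=A_{RR}X$, and so

$$\operatorname{rank}A_{RR}\ge\operatorname{rank}A_{R\cdot}=\operatorname{rank}A_{\cdot R}=|R|.$$

Suppose next that $A$ is column sufficient and that $A_{RR}$ is singular. Take $x\ne0$ supported on $R$ with $(Ax)_R=0$. The columns in $R$ are independent, so $(Ax)_i\neq0$ for some $i\notin R$. They also span column $i$, so there is a vector $w$ supported on $R\cup\{i\}$ with $Aw=0$ and $w_i=1$. Put $v=x-(Ax)_i\,w$. Then $Av=Ax$ vanishes on $R$, and $v$ vanishes outside $R\cup\{i\}$. Hence $v_k(Av)_k=0$ for $k\ne i$, while $v_i(Av)_i=-(Ax)_i^2<0$. This contradicts column sufficiency. □

*Proof of Theorem 4.1.* A nonempty $P_B(M,q)$ lies in the nonnegative orthant, so it has a vertex $z$. Let $S=\{i\mid z_i>0\}$ and $T=\{i\mid (Mz+q)_i=0\}$, so that $S\subseteq B\subseteq T$.

The columns of $M_{TS}$ are independent. Otherwise, some $x\ne0$ supported on $S$ would satisfy $(Mx)_T=0$, and both $z+\varepsilon x$ and $z-\varepsilon x$ would lie in $P_B(M,q)$ for small $\varepsilon>0$.

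Extend $S$ to a set $R\subseteq T$ indexing a basis of the column space of $M_{TT}$. By Lemma 4.2 applied to $M_{TT}$, the matrix $M_{RR}$ is nonsingular. Since $z_{\overline R}=0$ and $(Mz+q)_R=0$, the solution $z$ is basic with respect to $R$. It is integral by Theorem 3.1. □
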